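# Bottom-up Trees of Unbounded Degree: Exact Posterior Sampling in Quadratic Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** *On a bottom-up tree with $v$ points, $c$ states and up to $u$ predecessors per point, the cost of Ronse's forward-backward method is exponential in $u$. So is the cost of the polytree and junction tree methods. We give an algorithm which uses only simulators of the transitions and returns, for every observation, an exact sample of the posterior law. For observations generated by the model its expected time is $O(cv^2)$, whatever $u$ is, with no mixing, positivity or structural hypothesis. All the probabilities in Ronse's theorem follow, to any prescribed accuracy, in expected polynomial time. We prove a matching lower bound. The method extends to every hierarchical structure whose underlying graph has bounded treewidth, even when its moral graph does not.*

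## I. Introduction

A hidden causal Markov field assigns to each point $x$ an unknown state $\lambda_x$, drawn according to the states of its predecessors, and a noisy observation $\xi_x$. Ronse [12, Theorem 21] showed how to compute all the numbers $\mathbf p(\xi,\lambda_x)$ when the points form a tree ordered from the leaves to the root. With $v$ points, $c$ states and at most $u$ predecessors per point, the cost stated there is $O(v\cdot c^u)$.

The exponential factor remains in the general methods found since. Pearl's algorithm for polytrees [11] sums over all configurations of the predecessors of a point. The junction tree algorithm [8] is exponential in the treewidth of the *moral* graph, in which these predecessors form a clique; see [7] for a conditional worst-case lower bound in terms of that parameter. The factor can be avoided for transitions of a special form [2,14]. Polynomial approximation schemes exist when there are few observations and no extreme probabilities [3].

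The closest work uses particles. Divide-and-conquer sequential Monte Carlo [9,6] moves particles up a tree and gives approximate samples. For chains, Andrieu, Chopin, Doucet and Rubenthaler [1] proposed an exact sampler, without a general complexity bound. Deligiannidis, Doucet and Rubenthaler [4] gave an exact sampler of cubic cost when the weights are bounded above and below, and noted that it extends to trees. These papers allow continuous states, which we do not. Rejection steps around particle methods are also analysed in [5], under a uniform bound.

In this paper we remove the exponential factor for arbitrary transitions. For bottom-up trees we obtain:

— an exact sample of $\mathbf p(\lambda/\xi)$ in expected time $O(cv^2)$;

— all the numbers $\mathbf p(\xi,\lambda_x)$ within $\varepsilon\,\mathbf p(\xi)$, with probability $1-\eta$, in expected time $O(cv^2\varepsilon^{-2}\log(cv/\eta))$.

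The guarantees on the output hold for every $\xi$. Only the running time is averaged over $\xi$, under the law given by the model. Thus $c^u$ is replaced by about $cv$. This is a gain once $u$ is larger than about $\log_c v$; for small $u$ the method of [12] remains faster. We prove that the averaging and the tolerance $\varepsilon$ are both unavoidable, and that the order $cv^2/\varepsilon^2$ is optimal for algorithms using simulators. The same results hold, with $(k+1)c^{3k+3}$ in place of $c$, when the underlying graph has treewidth $k$ *before* moralization.

Several ideas are borrowed. The merging of independent populations comes from [9]. Branching particles tuned by a preliminary run, and dominated simultaneously for all possible selected paths, appear in [1]. Rejection against a bound that ignores the selected path is the principle of [4]. The change of measure along a spine is classical [10]. What we add is a dominating system which is cheap to simulate for any number of predecessors, and a proof that it is efficient on average for every model.

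Chapter II defines a condition number of the observation and bounds its mean. Chapter III constructs the sampler. Chapter IV gives the main theorems and the lower bounds.

## II. Hidden fields on elimination trees

### II.1. The model

We keep the notation of [12]. The set $V$ has $v$ points and an acyclic precedence relation $\prec$, and $P(x)=\{y\mid y\prec x\}$. The state set $\Gamma$ has $c\ge2$ elements. We write $\mathcal C[S]$ for the set of maps $S\to\Gamma$, and subscripts denote restrictions. Observations take values in a countable set. The Markov and memoryless noise hypotheses give

$$\mathbf p(\lambda,\xi)=\prod_{x\in V}K_x(\lambda_x/\lambda_{P(x)})\,g_x(\lambda_x),\tag{1}$$

where $K_x$ is the transition law at $x$ and $g_x(a)=\mathbf p(\xi_x/\lambda_x=a)$. Zero probabilities are allowed. We assume only that $Z\doteq\mathbf p(\xi)$ is positive.

An algorithm receives the structure and the numbers $g_x(a)$. It may call a *simulator* which, given $x$ and $\phi\in\mathcal C[P(x)]$, returns an independent state of law $K_x(\cdot/\phi)$. A call costs $1+|P(x)|$. An arithmetic operation on reals, a comparison, a memory access, and a uniform or exponential random number each cost one unit.

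The symbols $\Pr$ and $\mathbf E$ refer to the randomness of the algorithm for fixed $\xi$. The symbol $\mathbf E_\xi$ denotes the average under $\mathbf p(\xi)$.

### II.2. Elimination trees

An *elimination tree* is a rooted tree on $V$ such that, whenever $y\prec x$, one of $x,y$ is an ancestor of the other. We suppose that one is given. Write $z$ for its root, $\mathrm{ch}(x)$ for the set of children of $x$, $D(x)$ for the set of proper descendants of $x$, and $DE(x)=D(x)\cup\{x\}$. Define

$$\begin{aligned}
I(x)&\doteq\{w\notin D(x)\mid w\prec y\text{ for some }y\in DE(x)\};\\
J(x)&\doteq\{w\notin DE(x)\mid y\prec w\text{ for some }y\in D(x)\}.
\end{aligned}$$

Every element of $I(x)$ is $x$ or an ancestor of $x$. We have $P(x)\subseteq D(x)\cup I(x)$, and $I(y)-\{y\}\subseteq I(x)$ for $y\in\mathrm{ch}(x)$. Set

$$i\doteq\max_x|I(x)|,\qquad j\doteq\max_x|J(x)|,\qquad d\doteq2i+j.$$

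We call $d$ the *width*. A reader interested only in bottom-up trees may take $\mathrm{ch}(x)=P(x)$ and $I(x)=J(x)=\emptyset$ throughout.

**Lemma 1.** *There is an elimination tree of width:*

*(i) $0$, if $V$ is a bottom-up tree or forest;*

*(ii) at most $4$, if the undirected graph of $\prec$ is a forest;*

*(iii) at most $3k+2$, if that graph has treewidth $k$.*

**Proof.** For (i), take the forest itself, and make all roots but one children of the remaining root. For (ii), root each component anywhere and do the same. Then $J(x)=\emptyset$, and $I(x)$ contains at most $x$ and its parent.

For (iii), take a rooted tree decomposition with bags of size at most $k+1$. By inserting bags we may assume that the root bag is a singleton and that distinct points have distinct topmost bags. Order the points by the ancestry of their topmost bags. Adjacent points share a bag, so this gives an elimination tree. A neighbour of $DE(x)$ outside $DE(x)$ lies in the topmost bag of $x$, because the bags containing it are connected. There are thus at most $k$ such neighbours, whence $i\le k+1$ and $j\le k$. ∎

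Let $\ell_x$ be the number of $y\in D(x)$ such that $DE(y)$ meets $P(x)$. The work for one particle at $x$ will be proportional to

$$t_x\doteq1+i+|\mathrm{ch}(x)|+\ell_x.$$

A point $y$ with parent $y'$ is counted in $\ell_x$ only if $x\in\{y'\}\cup J(y')$. Hence

$$T\doteq\sum_{x\in V}t_x\le(d+3)v.\tag{2}$$

We also place above $z$ a dummy point $\top$, with $\mathrm{ch}(\top)=\{z\}$, $D(\top)=V$ and $I(\top)=\emptyset$.

### II.3. The forward recursion with erased states

A *record* at $x\in V$ is a map $\omega:DE(x)\cup I(x)\to\Gamma\cup\{*\}$ in which the erasure symbol $*$ occurs only on $D(x)$. Its *face* is its restriction to $I(x)\cup\{x\}$, and its *weight* is $g(\omega)\doteq g_x(\omega_x)$. It is *blank* if all of $D(x)$ is erased. Let $W_x$ be the measure giving mass $1$ to each blank record at $x$.

A *proposal* at $x\in V\cup\{\top\}$ consists of a configuration $\sigma\in\mathcal C[I(x)]$ and, for each child $y$, a record $\omega^y$ at $y$ agreeing with $\sigma$ on $I(y)-\{y\}$. These pieces form a single map on $D(x)\cup I(x)$. For $x\in V$, a proposal is *executed* as follows.

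— If nothing is erased on $P(x)$, call the simulator. Its answer is the only candidate state. Otherwise all $c$ states are candidates.

— If $x\in I(x)$, discard the candidates other than $\sigma_x$.

— For each remaining candidate $a$, yield the record which extends the proposal by $x\mapsto a$.

The records yielded by one execution have distinct faces. Extend $K_x$ by setting $K_x(a/\phi)=1$ whenever $\phi$ contains a $*$. A record $\omega$ can be yielded only by the proposal made of its restrictions, and that proposal yields it with probability $K_x(\omega_x/\omega_{P(x)})$.

Suppose that each child $y$ carries a measure $m_y$ on its records. Give a proposal the mass $\prod_y m_y(\omega^y)g(\omega^y)$, and let $\mathcal U_x(m)$ be the total mass of the proposals. The mean measure of the records that they yield is

$$\mathcal L_x(m)(\omega)=K_x(\omega_x/\omega_{P(x)})\prod_{y\in\mathrm{ch}(x)}m_y(\omega_{DE(y)\cup I(y)})\,g_y(\omega_y),\tag{3}$$

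understood as $0$ if a child of $x$ is erased. Both $\mathcal U_x$ and $\mathcal L_x$ are linear in each $m_y$.

An *antichain* is a set of points none of which is an ancestor of another.

**Lemma 2.** *Let $x\in V\cup\{\top\}$, let $A\subseteq D(x)$ be an antichain, and set $R=D(x)-\bigcup_{y\in A}D(y)$. Place arbitrary measures $m_y$ at the points of $A$, and set $m_w=\mathcal L_w(m)$ for $w\in R-A$. Then*

$$\mathcal U_x(m)=\sum_\theta\ \prod_{y\in A}m_y(\theta_{DE(y)\cup I(y)})\prod_{w\in R}g_w(\theta_w)\prod_{w\in R-A}K_w(\theta_w/\theta_{P(w)}),\tag{4}$$

*where $\theta$ runs over the maps $D(x)\cup I(x)\to\Gamma\cup\{*\}$ with no $*$ on $R\cup I(x)$. Moreover, for $y\in A$, the coefficient of $m_y(\omega)$ in (4) does not decrease when $\omega$ is replaced by the blank record with the same face.*

**Proof.** Substitute (3) into the definition of $\mathcal U_x$, downwards through $R-A$. This gives (4). Erasing $\theta$ on $D(y)$ changes neither the weights nor the records at the other points of $A$. It can only turn some factors $K_w\le1$ into $1$. ∎

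Given nonnegative numbers $h=(h_x)_{x\in V}$, define from the leaves upwards

$$m^h_x\doteq\mathcal L_x(m^h)+h_xW_x,\qquad U_x(h)\doteq\mathcal U_x(m^h).\tag{5}$$

For $h=0$ on a bottom-up tree, this is the forward recursion of [12] with whole configurations retained. Expanding by linearity gives

$$U_x(h)=\sum_A C_{x,A}\prod_{y\in A}h_y,\tag{6}$$

where $A$ runs over the antichains of $D(x)$, and $C_{x,A}\ge0$ is the value of (4) for $m_y=W_y$.

### II.4. The condition number

Define polynomials with nonnegative coefficients by the recursion

$$G_x(\delta)\doteq U_x\big((\delta\,G_y(\delta))_{y\in D(x)}\big)\qquad(x\in V\cup\{\top\}).$$

We have

$$G_x(0)\ge\mathbf p(\xi_{D(x)})>0,\qquad G_\top(0)=Z.\tag{7}$$

Indeed, fix $\lambda_{D(x)}$. Summing in reverse causal order shows that $\prod_{w\notin D(x)}K_w$ has sum $1$ over all the remaining states. Therefore $\mathbf p(\lambda_{D(x)\cup I(x)})\le\prod_{w\in D(x)}K_w(\lambda_w/\lambda_{P(w)})$. Now (7) follows from (4) with $A=\emptyset$.

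Set

$$\Phi(\delta)\doteq\frac{G_\top(\delta)}{Z}+\sum_{x\in V}\frac{t_x}{T}\cdot\frac{G_x(\delta)}{G_x(0)},$$

so that $\Phi(0)=2$. The *condition number* $\kappa=\kappa(\xi)$ is the least real number $\kappa\ge c^{i+1}$ with $\Phi(1/\kappa)\le3$. The algorithm will not need to know it.

**Proposition 3.** *For every model, $\mathbf E_\xi\,\kappa\le14\,c^{d+1}v$.*

**Proof.** Set $b=c^{i+j+1}$. We first show by induction that, coefficient by coefficient,

$$\sum_{\xi_{D(x)}}G_x(\delta)\le c^i(1+b\delta)^{|D(x)|}.\tag{8}$$

With $R$ as in Lemma 2, the number $C_{x,A}$ depends only on $\xi_R$. Summing over $\xi_R$ removes the weights from (4). The factors $K_w$ without erased arguments are those of the points in $R'=R-A-\bigcup_{y\in A}J(y)$. Their product has sum $1$ over $\theta_{R'}$, again in reverse causal order. At most $i+(j+1)|A|$ free states remain, so

$$\sum_{\xi_R}C_{x,A}\le c^{\,i+(j+1)|A|}.$$

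The sets $R$ and $D(y)$, $y\in A$, partition $D(x)$, and $G_y$ depends only on $\xi_{D(y)}$. By (6) and the induction hypothesis,

$$\sum_{\xi_{D(x)}}G_x(\delta)\le c^i\sum_A\prod_{y\in A}b\delta\,(1+b\delta)^{|D(y)|}=c^i(1+b\delta)^{|D(x)|}.$$

The equality comes from grouping the subsets of $D(x)$ according to their antichain of topmost elements. This proves (8).

Write $\Phi(\delta)=2+\sum_{n\ge1}f_n\delta^n$ and $B=2c^{d+1}v$. When we average $G_x(\delta)/G_x(0)$ over $\xi$, the ratio $\mathbf p(\xi_{D(x)})/G_x(0)$ is at most $1$ by (7). Hence (8) gives

$$\mathbf E_\xi f_n\le2c^i\binom vn b^n\le B^n/n!.$$

Let $\rho=\max_n f_n^{1/n}$. For $n\ge2$, Jensen's inequality gives $\mathbf E_\xi f_n^{2/n}\le(eB/n)^2$. Thus

$$\mathbf E_\xi\,\rho\le\mathbf E_\xi f_1+\Big(\sum_{n\ge2}\mathbf E_\xi f_n^{2/n}\Big)^{1/2}\le B\Big(1+e\sqrt{\pi^2/6-1}\Big)<3.2\,B.$$

If $\delta\rho\le1/2$, then $\Phi(\delta)\le2+\sum_{n\ge1}2^{-n}=3$. So $\kappa\le c^{i+1}+2\rho$, and the result follows. ∎

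## III. An exact sampler

In this chapter $\xi$ is fixed. A *setting* is a triple $s=(M,h,\Theta)$, where $M\ge c^{i+1}$ is an integer and the numbers $h_x$ and $\Theta$ are positive. The sampler is exact for every setting. The choice of the setting affects only its speed.

### III.1. Two particle systems

A *particle* at $x$ is an individual carrying a record at $x$. Several particles may carry the same record. A *slot* at $x$ consists of some $\sigma\in\mathcal C[I(x)]$ and one particle at each child, such that $\sigma$ and their records $\omega^y$ form a proposal. Its *rate* is

$$r=\frac1{h_x}\prod_{y\in\mathrm{ch}(x)}h_y\,g(\omega^y).\tag{9}$$

The *plain system* is grown from the leaves upwards. Each slot at $x$ *fires* a Poisson number of times, with mean $r$, independently of the others. Each firing executes the proposal, and each record yielded is given to a new particle at $x$. Nothing is ever erased in this system.

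The *padded system* is grown in the same way, but at every $x$ we add one *wild* particle for each blank record.

If there are $N_x$ firings at $x$, the *load* of a system is $\sum_x t_xN_x$. Its *score* is $h_z$ times the total weight of the particles at the root. A padded system is *tame* if its load is at most $64MT$ and its score is at most $\Theta$. Let $q(s)$ be the probability of this event.

The populations at different children are independent. By induction and linearity, $h_x$ times the counting measure of the padded records at $x$ therefore has mean $m_x^h$. Consequently, in the padded system,

$$\mathbf E\,N_x=U_x(h)/h_x,\qquad\mathbf E(\text{score})=U_\top(h).\tag{10}$$

### III.2. Rejection by erasing the selected configuration

An *attempt* with setting $s$ has three steps.

(1°) Grow a plain system. Fail if its load exceeds $(64M+1)T$ or its score exceeds $\Theta$.

(2°) Select at most one root particle, a particle with record $\lambda$ being selected with probability $h_zg(\lambda)/\Theta$. Fail if none is selected. The selected particle was built from exactly one particle at each point. We call these $v$ particles the *spine*.

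(3°) Convert the plain system into a padded one, as described next. Return $\lambda$ if the result is tame, and fail otherwise.

The conversion goes from the leaves upwards. It builds an injection $\iota$ from plain particles to padded particles, which preserves faces and changes records only by erasure. Suppose this has been done at the children of $x$. Compatibility and rates depend only on faces. Hence $\iota$ maps the plain slots at $x$ injectively to padded slots of the same rate. At $x$ we do the following.

— Delete the firing which produced the spine particle. Add the wild particles, and let $\iota$ send the spine particle to the wild particle with the same face.

— Transfer every other plain firing to the image of its slot, and execute it there. If nothing is erased on $P(x)$, the states on $P(x)$ are the old ones, and we reuse the old answer of the simulator. If the firing had produced a plain particle, it now produces in either case a particle with the same face, which we take as the image under $\iota$.

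— On the padded slots outside the image, generate fresh Poisson firings with rates (9).

**Proposition 4.** *For every setting $s$ and every $\lambda\in\mathcal C[V]$, an attempt returns $\lambda$ with probability*

$$q(s)\,\mathbf p(\lambda,\xi)/\Theta.$$

**Proof.** The conversion does not decrease the score, and it decreases the load by at most $T$. A tame result therefore implies that the tests in (1°) were passed. For a plain history $H$ and a root particle $e$, let $F(H,e)$ be the probability that conversion along the spine of $e$ gives a tame system. The probability of returning $\lambda$ is then

$$\frac{h_zg_z(\lambda_z)}{\Theta}\ \mathbf E\sum_{e\text{ with record }\lambda}F(H,e),\tag{11}$$

where $H$ is grown without any limit.

Define the *forced system* as the plain system with one extra firing at each $x$. This firing takes place on the slot formed by $\lambda_{I(x)}$ and the forced particles at the children, and its answer is $\lambda_x$. Let $r_x$ be the rate of that slot.

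Number the firings within each slot. The probability of a plain history is the product of a factor $e^{-r}r^n/n!$ for each slot firing $n$ times, and of the probabilities of the answers. The pairs $(H,e)$ in (11) correspond bijectively to forced histories $H'$, together with a rank for each forced firing among the $n_x$ firings of its slot. The two histories have the same slots, so

$$\Pr(H)=\Pr(H')\prod_x\frac{r_xK_x(\lambda_x/\lambda_{P(x)})}{n_x}.$$

The function $F$ does not depend on the ranks, and summing over them cancels the $n_x$. By (1) and (9),

$$h_zg_z(\lambda_z)\prod_x r_xK_x(\lambda_x/\lambda_{P(x)})=\mathbf p(\lambda,\xi).$$

Thus (11) equals $\mathbf p(\lambda,\xi)/\Theta$ times the probability that the forced system, converted along its forced spine, is tame.

Conversion at $x$ uses only the firings in $DE(x)$ and fresh randomness. We may therefore grow and convert the forced system simultaneously, point by point. Condition on everything done before $x$. The forced firing at $x$ is deleted. The transferred firings are independent Poisson firings on the image slots, with the correct rates and the correct laws for their answers. The fresh firings supply the other slots, and all wild particles are added. This is exactly the rule of the padded system. Hence the converted system has the padded law, whatever $\lambda$ is, and it is tame with probability $q(s)$. ∎

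**Lemma 5.** *For every setting, an attempt takes expected time $O(MT)$. So does the toss of a coin with success probability $q(s)$.*

**Proof.** For the coin, grow a padded system and test whether it is tame. In all cases we stop as soon as the relevant load limit is exceeded.

Records are not written out. A firing stores $\sigma$, its answer, and pointers to the particles of its slot. A particle is a firing together with a state, or a wild mark together with a face. Reading the states on $P(x)$ then takes $O(t_x)$ steps. When a firing yields $c$ particles, we keep them as one group of weight $\sum_a g_x(a)$, from which a member is drawn proportionally to $g_x$.

At each child $y$, sort the particles and groups into buckets according to their states on $I(y)-\{y\}$. For each $\sigma$, the total rate of the corresponding slots is a product of bucket weights, up to the factors $h$ in (9). The alias method [13] permits weighted draws from a list in constant time, after linear preprocessing. We generate the firings at $x$ one by one, using exponential spacings. For each firing we draw $\sigma$, and then one particle from each relevant bucket. The cost is $O(t_x)$ per firing. The remaining overhead is $O((i+1)c^{i+1}v)=O(MT)$.

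In the conversion, we obtain the fresh firings by generating firings on all slots and discarding those on image slots. It remains to pay for the discarded ones. Their mean number at $x$ is the total rate $R_x$ of the plain slots at $x$. They occur only if the plain load is at most $L=(64M+1)T$. Let $\Lambda_x$ be the plain load accumulated up to and including $x$. The Poisson identity $\mathbf E[Rf(N)]=\mathbf E[Nf(N-1)]$, for $N$ of mean $R$, gives

$$\sum_x t_x\,\mathbf E\big[R_x\mathbf 1_{\Lambda_x\le L}\big]=\mathbf E\sum_x t_xN_x\mathbf 1_{\Lambda_x\le L+t_x}\le L+T.\qquad∎$$

### III.3. The choice of the setting

A *pilot run* of size $M$ builds random measures $\tilde m_x$ from the leaves upwards. At $x$, compute $\tilde U_x\doteq\mathcal U_x(\tilde m)$. Draw $M$ independent proposals with probabilities proportional to their masses, and execute them. If $S_x$ is the counting measure of the records yielded, set

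$$\tilde m_x\doteq\frac{\tilde U_x}{M}\,(S_x+W_x).$$

Finally compute $\tilde U_\top$. Every $\tilde U_x$ is positive, since all blank records are present and no $g_y$ vanishes identically. With the data structures of Lemma 5, a run takes time $O(MT)$.

**Lemma 6.** *For every $x\in V\cup\{\top\}$,*

$$\mathbf E\,\tilde U_x=G_x(1/M),\qquad\mathbf E(1/\tilde U_x)\le1/G_x(0).$$

**Proof.** Given the measures at the children, $\tilde m_x$ has mean $\mathcal L_x(\tilde m)+M^{-1}\mathcal U_x(\tilde m)W_x$. These measures are independent. By linearity and induction, $\mathbf E\,\tilde m_x=m^h_x$ with $h_y=G_y(1/M)/M$. This gives the first formula.

For the second, list $D(x)$ in the order of processing. After $n$ steps, keep the measures $\tilde m_y$ at the processed points, and apply $\mathcal L$ at the other points of $D(x)$. Let $Y_n$ be the resulting value of $\mathcal U_x$. Then $Y_0=G_x(0)$, and the last $Y_n$ is $\tilde U_x$.

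Let $y$ be processed at step $n$, and condition on the earlier steps. The value of $\mathcal U_x$ is then a fixed nonnegative linear function $\beta$ of the measure placed at $y$. Let $X_l$ be the sum of $\beta$ over the records yielded by the $l$-th execution, and let $B=\beta(W_y)$. The records of one execution have distinct faces, so Lemma 2 gives $0\le X_l\le B$. Also

$$Y_{n-1}=\tilde U_y\,\mathbf EX_1,\qquad Y_n=\frac{\tilde U_y}{M}(X_1+\dots+X_M+B).$$

By induction $Y_{n-1}>0$, hence $B>0$ and $Y_n>0$. We now use the familiar argument for Laplace's add-one estimator. If $X_0$ is a further independent copy of $X_1$, then by symmetry, with $0/0=0$,

$$\mathbf EX_0\cdot\mathbf E\frac1{X_1+\dots+X_M+B}\le\mathbf E\frac{X_0}{X_0+\dots+X_M}\le\frac1{M+1}.$$

The conditional mean of $1/Y_n$ is therefore at most $1/Y_{n-1}$. Iterating proves the result. ∎

A *trial* of size $M$ makes five independent pilot runs and takes, for each $x$, the median $\hat U_x$ of the five values $\tilde U_x$. It then makes one attempt with

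$$h_x=\hat U_x/M,\qquad\Theta=64\,\hat U_\top.$$

**Proposition 7.** *In every trial, $\mathbf E(Z/\Theta)\le1$. If $M\ge4\kappa$, a trial succeeds with probability at least $1/1200$.*

**Proof.** Take five independent nonnegative variables of mean at most $1$. Their median exceeds $t$ only if three of them do, which has probability at most $10/t^3$. Its second moment is thus at most

$$\int_0^\infty2t\min(1,10/t^3)\,dt=3\cdot10^{2/3}<16.$$

Writing $\|\cdot\|$ for the $L^2$ norm, we get from Lemma 6

$$\|\hat U_x\|\le4G_x(1/M),\qquad\|1/\hat U_x\|\le4/G_x(0).\tag{12}$$

The case $x=\top$ gives the first assertion.

Set $\delta=4/M$, so that $\|h_y\|\le\delta G_y(\delta)$. The variable $h_y$ depends only on random choices made in $D(y)$. The $h_y$ indexed by an antichain are therefore independent. Applying the triangle inequality to (6) gives

$$\|U_x(h)\|\le\sum_A C_{x,A}\prod_{y\in A}\delta G_y(\delta)=G_x(\delta).\tag{13}$$

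Suppose that $M\ge4\kappa$. Each of the two terms of $\Phi(\delta)$ is at least $1$, and hence at most $2$. Grow a padded system with the random setting of the trial. By (10), (12), (13) and the Cauchy–Schwarz inequality,

$$\mathbf E(\text{load})\le4M\sum_x t_x\frac{G_x(\delta)}{G_x(0)}\le8MT,\qquad\mathbf E(\text{score})\le G_\top(\delta)\le2Z.$$

The events "load $>64MT$" and "score $>16Z$" each have probability at most $1/8$. By the tail bound for medians, the events $\hat U_\top<Z/4$ and $\hat U_\top>8Z$ each have probability at most $10/64$. So with probability at least $7/16$ the system is tame and $\Theta\le512Z$. By Proposition 4, the probability of success is

$$\mathbf E\big[q(s)Z/\Theta\big]\ge\frac7{16\cdot512}>\frac1{1200}.\qquad∎$$

## IV. Applications

### IV.1. Arbitrary hierarchical structures

**Theorem 8.** *Let a hidden field (1) be given, with an elimination tree of width $d$. For every $\xi$ with $\mathbf p(\xi)>0$ the following hold.*

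*(i) One can draw a configuration of law exactly $\mathbf p(\lambda/\xi)$ in expected time $O((d+1)\,v\,\kappa(\xi))$.*

*(ii) Given $\varepsilon,\eta\in(0,1/2)$, one can compute estimates which, with probability at least $1-\eta$, approximate simultaneously all $\mathbf p(\xi,\lambda_x=a)$ within $\varepsilon\,\mathbf p(\xi)$ and all $\mathbf p(\lambda_x=a/\xi)$ within $\varepsilon$. The expected time is*

$$O\big((d+1)\,v\,\kappa(\xi)\,\varepsilon^{-2}\log(cv/\eta)\big).$$

*The implied constants are absolute, and $\mathbf E_\xi\,\kappa\le14c^{d+1}v$.*

**Proof.** (i): In round $l=0,1,2,\dots$, make up to $2400$ independent trials of size $M=2^lc^{i+1}$. Stop at the first success. By Proposition 4, each trial returns $\lambda$ with probability proportional to $\mathbf p(\lambda,\xi)$. The first success therefore has the posterior law.

Once $M\ge4\kappa$, Proposition 7 shows that a round fails with probability at most $e^{-2}<1/4$. So the procedure stops almost surely. If $M_t$ is the size of the $t$-th trial, summing two geometric series gives

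$$\sum_t\Pr(\text{trial }t\text{ is made})\cdot M_t=O(\kappa).\tag{14}$$

The time bound follows from Lemma 5 and (2).

(ii): Run (i), and keep the setting $s$ of the successful trial. Write $q=q(s)$, and let $\alpha=qZ/\Theta$ be the success probability of an attempt with this setting. Both are positive. Let $n=\lceil C\varepsilon^{-2}\log(cv/\eta)\rceil$, for a large absolute constant $C$.

With fresh randomness, repeat attempts with setting $s$ until $n$ of them have succeeded; let $N'$ be the number of attempts. Toss the coin of Lemma 5 until it has succeeded $n$ times; let $N''$ be the number of tosses. Let $f(x,a)$ be the frequency of $\lambda_x=a$ among the $n$ samples. Our estimates are $\hat Zf(x,a)$ and $f(x,a)$, where

$$\hat Z\doteq\Theta N''/N'.$$

Condition on $s$. The samples are independent and have the posterior law. By the Chernoff bounds for the binomial law, with probability at least $1-\eta$ all frequencies are within $\varepsilon/2$ of their means, and both $\alpha N'/n$ and $qN''/n$ are within $\varepsilon/8$ of $1$. Then $|\hat Z/Z-1|\le\varepsilon/2$, which gives the stated accuracy.

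Now consider the cost. Given its setting, trial $t$ is the one retained with probability $\alpha$. In that case the expected further time is $O(M_tT)(n/\alpha+n/q)$, by Lemma 5 and Wald's identity. So the further time charged to trial $t$, if it is made, has mean at most

$$O(M_tT)\cdot n\big(1+\mathbf E(Z/\Theta)\big)=O(nM_tT),$$

by Proposition 7. Summing with (14) proves the time bound. The last assertion is Proposition 3. ∎

### IV.2. Bottom-up trees and structures of bounded treewidth

**Theorem 9.** *Suppose that $\xi$ is generated by the model. Whatever the transition laws and the numbers of predecessors, an exact posterior sample can be drawn in expected time:*

*(i) $O(cv^2)$ on a bottom-up tree or forest;*

*(ii) $O(c^5v^2)$ on a polytree;*

*(iii) $O((k+1)c^{3k+3}v^2)$, given a tree decomposition of width $k$ of the undirected graph of $\prec$.*

*The estimates of Theorem 8(ii) cost a further factor $O(\varepsilon^{-2}\log(cv/\eta))$.*

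**Proof.** Combine Theorem 8 with Lemma 1. ∎

When the transitions are bounded below, no averaging is needed.

**Corollary 10.** *On a bottom-up tree whose transition probabilities are all at least $\gamma>0$, an exact posterior sample can be drawn in expected time $O(v^2/\gamma)$ for every $\xi$ with $\mathbf p(\xi)>0$.*

**Proof.** Take $h_y=\delta G_y(\delta)$ in (5), and let $F_x(a)$ be the sum of $m_x^h(\omega)g(\omega)$ over the records with $\omega_x=a$. Then $G_x(\delta)=\prod_{y\in\mathrm{ch}(x)}\sum_aF_y(a)$, and

$$F_x(a)=g_x(a)\sum_{\phi\in\mathcal C[P(x)]}\big(K_x(a/\phi)+\delta\big)\prod_{y\in P(x)}F_y(\phi_y).$$

Hence $G_x(\delta)\le(1+\delta/\gamma)^vG_x(0)$, and $\Phi(\gamma/3v)\le2e^{1/3}<3$. Since $\gamma\le1/c$, this gives $\kappa\le3v/\gamma$. ∎

### IV.3. Lower bounds

To *read a row* means to obtain the whole vector $K_x(\cdot/\phi)$ for one pair $(x,\phi)$. This gives at least as much information as a simulator call. We first show that both qualifications in Theorem 9 are necessary.

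**Proposition 11.** *On the tree made of a root and $u$ leaves:*

*(i) a deterministic algorithm computing the numbers $\mathbf p(\xi,\lambda_x)$ exactly must, on some model, read all $c^u$ rows at the root for every $\xi$;*

*(ii) a randomized algorithm which, for every model and every $\xi$, finds all posterior marginals within $1/3$ with probability at least $2/3$ must read $\Omega(c^u)$ rows in expectation for some model and some $\xi$.*

**Proof.** Let the leaves have uniform states and constant observations, and let the state of the root be observed exactly. Then $\mathbf p(\xi)$ is the average of the $c^u$ numbers $K_z(\xi_z/\phi)$. If all rows are uniform, a change in any unread row can alter this average. This proves (i).

For (ii), let the root take the state $1$ when the leaves form a secret configuration $\phi_0$, and the state $0$ otherwise. Given $\xi_z=1$, the estimates identify $\phi_0$. For uniform $\phi_0$, an algorithm reading at most $Q$ rows does so with probability at most $(Q+1)/c^u$. Markov's inequality extends the bound to the expected number of rows. ∎

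**Theorem 12.** *Let $c\ge4$ and $0<\varepsilon\le1/240$. Consider an algorithm which, for every hidden field on a bottom-up tree with at most $v$ points and $c$ states, estimates one prescribed posterior probability within $\varepsilon$. Suppose that it succeeds with probability at least $9/10$ over $\xi$ and its own randomness. Let $Q$ bound its expected number of queries, averaged over $\xi$, for all these models.*

*(i) If the queries are simulator calls and $v$ exceeds an absolute constant, then $Q=\Omega(cv^2/\varepsilon^2)$.*

*(ii) Let $\tau=2+\lceil\log_c(20v/\varepsilon^2)\rceil$. If the queries read rows and $v/\tau$ exceeds an absolute constant, then $Q=\Omega(cv^2/(\tau\varepsilon)^2)$.*

**Proof.** (i): Set $n=v-1$, $m=2\lfloor c/4\rfloor$ and $\rho=48\varepsilon/\sqrt n$. Take a chain $x_0\prec\dots\prec x_n$ with states $(b,l)\in\{0,1\}\times\{1,\dots,m\}$. Any unused state behaves like $(0,1)$.

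The point $x_0$ takes the states $(0,1)$ and $(1,1)$ with equal probabilities, and its observation is constant. Each later point $x_t$ copies the bit $b$ and draws a new index $l$, which is observed. If $b=0$, the index is uniform. If $b=1$, it has law

$$\nu_t(l)=(1+\rho\,\theta_{t,l})/m.$$

Here the $\theta_{t,2l}$ are independent uniform signs, chosen once with the model, and $\theta_{t,2l-1}=-\theta_{t,2l}$.

Let $\xi_t$ be the observed index, $s_t=\theta_{t,\xi_t}$ and $S=\sum_ts_t$. The posterior probability that $x_0$ has state $(1,1)$ is $\psi(S)=R/(1+R)$, where

$$\log R=\sum_t\log(1+\rho s_t)=\tfrac n2\log(1-\rho^2)+S\operatorname{artanh}\rho.$$

Condition on $b=0$. The algorithm then succeeds with probability at least $0.8$ and makes at most $2Q$ calls on average. Moreover $\xi$ is now independent of $\theta$, so the $s_t$ are independent uniform signs.

Given $\xi$ and the answers received so far, the $s_t$ remain independent, because the likelihood factorizes. Let $\mu_t$ be their conditional means. A call at $x_t$ changes $\mu_t$ only if it is made with bit $1$ and returns $\xi_t$ or the index paired with it. These two answers have probabilities $(1\pm\rho\mu_t)/m$, and they change $\mu_t$ by $\pm\rho(1-\mu_t^2)/(1\pm\rho\mu_t)$. One call therefore increases $\sum_t\mu_t^2$, on average, by at most

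$$\frac{2\rho^2(1-\mu_t^2)^2}{m(1-\rho^2\mu_t^2)}\le\frac{2\rho^2}m.$$

Suppose that $Q\le mn/(80\rho^2)$. At the end, $\sum_t\mu_t^2$ has mean at most $4Q\rho^2/m\le n/20$. So with probability at least $0.9$ the conditional variance of $S$ is at least $n/2$. In that case the Berry–Esseen theorem shows that every interval of length $\sqrt n/2$ has conditional probability at most $1/(2\sqrt\pi)+O(n^{-1/2})$. This is below $0.4$ for large $n$.

By Chebyshev's inequality, $|S|\le4\sqrt n$ except with probability $1/16$. On this range $|\log R|\le1$, since $\rho\le1/(5\sqrt n)$, and so $\psi'\ge\rho/6$. The values of $S$ in this range for which a given estimate is within $2\varepsilon$ of $\psi(S)$ thus lie in an interval of length $24\varepsilon/\rho=\sqrt n/2$. Consequently

$$\Pr\big(\text{the estimate is within }2\varepsilon\text{ of }\psi(S)\big)\le0.1+\tfrac1{16}+0.4<0.6.\tag{15}$$

This is a contradiction. Hence $Q>mn/(80\rho^2)=\Omega(cn^2/\varepsilon^2)$.

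(ii): Take now $n=\lfloor(v-1)/\tau\rfloor$. Give each $x_t$, $t\ge1$, an additional $\tau-1$ leaves with uniform states and constant observations. When $b=1$, let the index at $x_t$ be a function of the states of these leaves. Choose the $c^{\tau-1}$ values of this function independently with law $\nu_t$, once with the model. Reading a row then reveals at most one new draw from $\nu_t$. So (15) still holds if $Q\le mn/(80\rho^2)$.

The posterior probability is now $R'/(1+R')$, where $R'$ is formed with the empirical laws of these functions in place of the $\nu_t$. Condition on $b=0$, $\theta$ and $\xi$. Then $R'/R$ is a product of $n$ independent variables of mean $1$ and variance at most

$$2m/c^{\tau-1}\le\varepsilon^2/(20v).$$

Its variance is thus at most $\varepsilon^2/10$. With probability at least $0.9$ we have $|R'/R-1|\le\varepsilon$, and then the two posterior probabilities differ by at most $\varepsilon$. The estimate is therefore within $2\varepsilon$ of $\psi(S)$ with probability at least $0.7$, which contradicts (15). ∎

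A constant number of exact samples gives a marginal within $1/240$ with probability $9/10$. For $c\ge4$, the bound $O(cv^2)$ of Theorem 9(i) is therefore optimal among algorithms using simulators, up to a constant factor. The bound for the marginals is optimal up to the factor $\log(cv/\eta)$. Permission to read the transition tables saves at most a further factor of order $\tau^2$.

Two practical remarks are in order. First, our costs count real arithmetic operations, and the numerical constants were chosen to keep the proofs short; they are large. Second, the proof of Corollary 10 shows what $\kappa$ measures on a tree: $1/\kappa$ is roughly the amount that can be added to every transition probability before the likelihoods double. By Proposition 3, a very long run is itself evidence that the observation does not come from the model.

We do not know the best exponent of $c$ in Theorem 9(iii).
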